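# Tight Bounds for the Planar Semi-Discrete Optimal Transport Problem with General Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-discrete optimal transport moves a distribution $\mu$, given by a mass oracle, onto $n$ weighted points at least cost. For the squared Euclidean cost in the plane and a constant-time oracle, Agarwal, Raghvendra, Shirzadian and Yao [NeurIPS 2024] find a plan with additive error $\varepsilon$ in $O(n^4\log n\log\frac1\varepsilon)$ time. We lower the exponent of $n$ and determine how it depends on the cost. For every continuous semi-algebraic cost in the plane and every $\mu$, we give a deterministic algorithm that runs in $n^{2+o(1)}\log^{O(1)}\frac1\varepsilon$ time. For smooth costs we prove a dichotomy. If the cost satisfies the Ma–Trudinger–Wang condition from regularity theory, the time drops to $n^{1+o(1)}\log^{O(1)}\frac1\varepsilon$. Otherwise, every algorithm needs $\Omega(n^2)$ oracle calls, already for $\varepsilon=n^{-O(1)}$. In particular, the optimal exponent for the planar $p$-Wasserstein problem is $2$ for every rational $p>1$ other than $p=2$.

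## 1 Introduction

Optimal transport (OT) compares two probability distributions by the least cost of turning one into the other. Its semi-discrete form, in which one of the two has finite support, arises in generative modeling, image processing, optics and numerical analysis [2, 18].

To state the problem, fix compact semi-algebraic sets $X,Y\subset\mathbb R^2$, each the closure of its interior. A *semi-algebraic cost* is a continuous semi-algebraic function $c:X\times Y\to[0,1]$. After rescaling, this includes the $p$-Wasserstein cost $\|x-b\|^p$ for every rational $p>0$. Let $\mu$ be a Borel probability distribution on $X$, and let $\nu$ be a distribution on a set $B\subset Y$ of $n$ *sites*. A *transport plan* $\tau$ is a distribution on $X\times B$ with marginals $\mu$ and $\nu$. It is *$\varepsilon$-close* if its cost $\mathcal C(\tau)=\int c\,d\tau$ exceeds the minimum cost $\mathrm{OPT}$ by at most $\varepsilon$. A plan is reported as a *rule* that says what fraction of the mass at each point goes to each site. The dual problem asks for weights $y:B\to\mathbb R$ maximizing
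$$\mathcal D(y)=\int\min_{b\in B}\big(c(x,b)-y(b)\big)\,d\mu(x)+\sum_{b\in B}\nu(b)y(b).$$
Weights are *$\varepsilon$-close* if $\mathcal D(y)\ge \mathrm{OPT}-\varepsilon$.

A set has *complexity* at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. It is *simple* if $D$ is a constant depending only on $c$. As in [1], an oracle returns the $\mu$-mass of a simple set in time $\Phi\ge1$. We use the real RAM model, with unit cost for roots of constant-degree polynomials. All constants may depend on $c$.

Numerical methods, from Oliker and Prussner [19] to the damped Newton method of Kitagawa, Mérigot and Thibert [15], have guarantees that depend on the regularity of $\mu$. The cutting-plane method of [14] avoids this dependence. It uses $O(n\log\frac n\varepsilon)$ subgradients of $\mathcal D$, each requiring a whole weighted Voronoi diagram, and its time bound is at least cubic in $n$.

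The closest work is by Agarwal, Raghvendra, Shirzadian and Yao. In [1] they give an $n^{O(d)}\Phi\log\frac\Delta\varepsilon$-time algorithm in $\mathbb R^d$ for costs with algebraic bisectors, where $\Delta$ is the diameter of the input. See [3] for partial and robust variants. The main theorem of [2] improves this to
$$O\big(n^3(\Phi+n\log n)\log\tfrac\Delta\varepsilon\big)$$
for the squared Euclidean cost in the plane, with a continuous $\mu$ and an oracle for triangles. They state that the method extends to all $p\ge1$. Their analysis is written for $p=2$, where bisectors are lines.

**Our Contributions.** We call a semi-algebraic cost *smooth* if it meets the usual hypotheses of regularity theory, in analytic form:

- $c$ extends analytically to a neighborhood of $X\times Y$, with $\det\nabla^2_{xb}c\ne0$;
- the maps $\nabla_bc(\cdot,b)$ on $X$ and $\nabla_xc(x,\cdot)$ on $Y$ are injective and have convex images;
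- $\partial X$ is a finite union of closed regular analytic arcs.

Wherever $c$ is analytic and $\det\nabla^2_{xb}c\neq0$, we can fix $x$ and locally write the Hessian $\nabla_x^2c(x,b)$ as a function $H(v)$ of $v=\nabla_xc(x,b)$. The (weak) *Ma–Trudinger–Wang condition* [16, 17], or MTW, is
$$\frac{d^2}{dt^2}\Big|_{t=0}\ \xi^{\mathsf T}H(v+t\eta)\,\xi\ \le\ 0\qquad\text{whenever }\xi\perp\eta. \tag{1}$$
An *MTW cost* is a smooth cost that satisfies (1) on all of $X\times Y$. Up to scaling, examples are $\|x-b\|^2$ on a square, $\sqrt{1+\|x-b\|^2}$ on small disks, and the Coulomb cost $\|x-b\|^{-1}$ on small, well-separated disks (Appendix C.3).

**Theorem 1.1.** *Let $c$ be a semi-algebraic cost and $0<\varepsilon<1/2$. For any $\mu$ and $\nu$, an $\varepsilon$-close plan and $\varepsilon$-close weights can be computed deterministically in*
$$n^{\alpha+o(1)}\,\Phi\,\log^{O(1)}\tfrac1\varepsilon$$
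*time, where $\alpha=1$ if $c$ is an MTW cost and $\alpha=2$ otherwise. For the squared Euclidean cost on a square and a continuous $\mu$, an oracle for triangles suffices.*

A failure of (1) at a single point forces the larger exponent.

**Theorem 1.2.** *Suppose a semi-algebraic cost is analytic near an interior point of $X\times Y$ at which $\det\nabla_{xb}^2c\neq0$ and (1) fails. For every $D$ there is a constant $C$ with the following property. Consider a randomized algorithm that queries sets of complexity at most $D$ and, on every instance with at most $n$ sites, returns an $n^{-C}$-close plan with probability at least $2/3$. Then it makes $\Omega(n^2)$ queries in expectation on some instance with an absolutely continuous $\mu$. The same holds for returning $n^{-C}$-close weights.*

The two theorems determine the optimal exponent for every smooth cost. The MTW condition is known to govern the continuity of optimal maps [16], and a version of it is a hypothesis of the Newton analysis in [15]. To our knowledge, it had not been shown to be necessary for fast computation.

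**Corollary 1.3.** *For every rational $p>0$, an $\varepsilon$-close plan for the cost $\|x-b\|^p$ in the plane can be computed in $n^{2+o(1)}\Phi\log^{O(1)}(2+\Delta^p/\varepsilon)$ time. The exponent $2$ is optimal if $p\notin\{1,2\}$. For $p=2$ the optimal exponent is $1$.*

Compared with [2], we pay a higher power of $\log\frac1\varepsilon$ and use an almost-linear-time flow solver in place of augmenting paths. We treat only the plane.

The algorithms of [1, 2] partition $\mu$ by the slacks of the current weights, measured in multiples of a scale. We keep their use of regions and compressed plans, but record each slack only up to a constant factor. We show that about $n^\alpha$ regions then suffice, and that a network of the same size encodes all region–site slacks. One flow computation in this network removes an $n^{-o(1)}$ fraction of the duality gap. This boosting is in the spirit of exact-from-approximate reductions for flow problems [12, 22]. The regions come from a sampling hierarchy in the style of Clarkson [8].

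## 2 Framework

Throughout, $n\ge2$, $h=\lceil\sqrt{\log_2n}\,\rceil$ and $r=2^h$. Thus $r=n^{o(1)}$ and $n\le r^h\le n^{1+o(1)}$. The notation $O^*(\cdot)$ hides a factor $n^{o(1)}\log^{O(1)}\frac1\varepsilon$. Proofs for this section are in Appendix A.

**Slack.** Given weights $y$, let $f_b(x)=c(x,b)-y(b)$. For nonempty $J\subseteq B$ and $b\in J$, define
$$g_J=\min_{b'\in J}f_{b'},\qquad \mathrm{sl}_J(x,b)=f_b(x)-g_J(x),\qquad \mathrm{Vor}_J(b)=\{x\in X:\mathrm{sl}_J(x,b)=0\}.$$
Every plan $\tau$ satisfies
$$\mathcal C(\tau)-\mathcal D(y)=\int \mathrm{sl}_B\,d\tau\ge0. \tag{2}$$

**Clipping.** Suppose the costs of a transport problem lie in $[0,\Lambda]$. To *clip* a weight vector, subtract its maximum from every entry and then raise all entries below $-\Lambda$ to $-\Lambda$. The subtraction preserves the dual value, and the raising preserves the minimum inside the integral. So clipping never lowers the dual value. We keep $y\in[-1,0]^B$, and hence $0\le f_b\le2$.

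**Slack partition.** Fix a constant $K\ge2$ and a parameter $\delta>0$. A *slack partition* for $J$ is a partition $\mathcal P_J$ of $X$ into simple regions such that
$$\mathrm{sl}_J(x,b)+\delta\le K\big(\mathrm{sl}_J(x',b)+\delta\big)$$
for all $b\in J$ and all $x,x'$ in the same region. Regions may have dimension $0$, $1$ or $2$. Each region $\varphi$ has a representative point $x_\varphi\in\varphi$. For a singleton $J$ we take $\mathcal P_J=\{X\}$.

**Slack network.** Split $B$ into at most $r$ nearly equal parts, and recurse until the parts are singletons. This gives a tree of depth at most $h$. Take a slack partition for each node $J$. The *slack network* has a vertex $(J,\varphi)$ for each $\varphi\in\mathcal P_J$. For each child $J'$ of $J$, it has an edge from $(J,\varphi)$ to the vertex $(J',\varphi')$ with $x_\varphi\in\varphi'$. The length of this edge is
$$g_{J'}(x_\varphi)-g_J(x_\varphi)\in[0,2].$$
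For $\varphi\in\mathcal P_B$ and $b\in B$, exactly one path leads from $(B,\varphi)$ to $(\{b\},X)$. Let $\ell(\varphi,b)$ be its length, and put $\kappa=K^h=n^{o(1)}$.

**Lemma 2.1.** *For $x\in\varphi\in\mathcal P_B$ and $b\in B$, the numbers $\ell(\varphi,b)+\delta$ and $\mathrm{sl}_B(x,b)+\delta$ are within a factor $\kappa$ of each other.*

**Compressed plans.** A *compressed plan* $\hat\tau$ transports the masses $\mu(\varphi)$, $\varphi\in\mathcal P_B$, to $\nu$. Its *length* is $V=\sum\hat\tau(\varphi,b)\ell(\varphi,b)$. Its *expansion* $\tau$ sends to $b$ a fraction $\hat\tau(\varphi,b)/\mu(\varphi)$ of the mass at each point of $\varphi$; on regions of zero mass the rule is arbitrary. A vector $z\in\mathbb R^B$ *certifies* $\hat\tau$ if
$$V\le\sum_\varphi\mu(\varphi)\min_b\big(\ell(\varphi,b)-z(b)\big)+\sum_b\nu(b)z(b)+2\delta. \tag{3}$$

**Lemma 2.2.** *If $z$ certifies $\hat\tau$, then*
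$$\mathcal C(\tau)-\mathcal D(y)\le\kappa(V+\delta)\qquad\text{and}\qquad\mathcal D(y+z/\kappa)\ge\mathcal D(y)+V/\kappa-3\delta.$$

**Charts.** Where $c$ is analytic and $\det\nabla^2_{xb}c\ne0$, the map $q_b=\nabla_bc(\cdot,b)$ gives local coordinates, called the *chart of $b$*. For $q=q_b(x)$, put $\tilde c(q,b')=c(x,b')-c(x,b)$. Define $\tilde H$ from $\tilde c$ as $H$ was defined from $c$.

**Lemma 2.3.** *Condition (1) holds for $\tilde c$ at a point exactly when it holds for $c$ at the corresponding point. The site $b'=b$ corresponds to the argument $0$ of $\tilde H$, and there $\tilde H$ and its first derivative vanish.*

For a smooth cost, each chart maps $X$ homeomorphically onto a convex set. The *$b$-segment* from $w$ to $o$ is
$$[w,o]_b(\lambda)=q_b^{-1}\big((1-\lambda)q_b(w)+\lambda q_b(o)\big),\qquad 0\le\lambda\le1.$$
The next lemma is a quantitative form of Loeper's maximum principle [16]. Its proof uses a known differential inequality; compare Guillen and Kitagawa [10].

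**Lemma 2.4.** *For an MTW cost there is a constant $\beta\in(0,\frac12]$ such that every function $\psi=(f_{b'}-f_b)\circ[w,o]_b$ has the following properties.*

*(a) If $\psi'(\lambda)\le0$, then $\psi$ is nonincreasing on $[\lambda,1]$. Hence $\psi$ is quasi-concave, and each set $\{f_{b'}-f_b\ge t\}$ is convex in the chart of $b$.*

*(b) If $\psi(1)\ge\psi(0)$, then $\psi(\lambda)\ge\psi(0)+\beta\lambda(\psi(1)-\psi(0))$.*

**Elementary arcs.** For a smooth cost and $b\neq b'$, the gradient of $f_b-f_{b'}$ never vanishes on $X$. So the *bisector* $\{x\in X:f_b(x)=f_{b'}(x)\}$ lies on a regular analytic curve. An *elementary arc* is a closed subarc of a bisector, or of an analytic arc of $\partial X$, that is a graph with slopes in $[-1,1]$ over a coordinate axis. We parametrize it as $w(u)$, $u\in[0,1]$, affinely in that coordinate.

**Lemma 2.5.** *For a smooth cost there is a constant $C_1$ with the following property. If $\psi$ is the composition of some $f_{b'}-f_b$ with an elementary arc or a $b$-segment, then every interval $I\subseteq[0,1]$ satisfies $|I|\max_I|\psi'|\le C_1\max_I|\psi|$.*

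## 3 Algorithm

### 3.1 Overview

Let $K$ be the constant of Lemma 3.1 below, and set $\delta=\varepsilon/(8\kappa^2)$.

1. *Initialization:* Set $y=0$.
2. *Iterations:* Repeat the following steps.

   (i) Run PARTITION (Section 3.4) for every non-singleton node $J$ of the tree. Build the slack network, and query $\mu(\varphi)$ for all $\varphi\in\mathcal P_B$.

   (ii) Run ROUTE (Section 3.5) to get a compressed plan $\hat\tau$, its length $V$, and a certifying vector $z$.

   (iii) If $V\le7\kappa\delta$, return $y$ and the expansion of $\hat\tau$. Otherwise set $y\leftarrow y+z/\kappa$ and clip $y$.

**Tools.** We use the following known results.

- **(T1) Nets** [7]. Given $m$ points in a fixed dimension and a fixed complexity bound, one can deterministically find, in $m\,r^{O(1)}$ time, a subset of $O(r\log r)$ points that meets every set of that complexity containing more than $m/r$ of the points. We call this subset a *net*.
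- **(T2) Envelopes** [13, 20, 21]. The minimization diagram of $\rho$ continuous bivariate semi-algebraic functions of bounded complexity has $\rho^{2+o(1)}$ vertices, edges and faces. Along an arc of bounded complexity, the smallest function changes $\rho^{1+o(1)}$ times. Ties are broken by a fixed order.
- **(T3) Flows.** In a graph with $m$ edges and integer data bounded by $U$, a minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log^2U$ time [6]. Shortest-path distances with negative lengths and no negative cycle can be computed deterministically within the same bound [11].

We also use standard real algebraic geometry [5]. A first-order condition of bounded size defines a set of bounded complexity. With boundedly many variables and $m$ polynomials of bounded degree, quantifier elimination and point finding take $m^{O(1)}$ time. Vertical decomposition cuts a planar subdivision with $m$ edges and vertices, each of bounded complexity, into $O(m)$ simple regions.

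### 3.2 SPLIT Procedure

Put $\gamma=\delta/(h+1)$, $L=\lceil\log_2\frac1\gamma\rceil+1$ and $T=\{0,\gamma,2\gamma,4\gamma,\dots,2^L\gamma\}$. For $a,a'\geq0$, write $a\sim a'$ if $a+\gamma$ and $a'+\gamma$ are within a factor $K$. A *test* is a simple subset of $X$. Two points *agree* on a list of tests if they belong to the same ones. A test *crosses* a region if it contains some but not all of its points.

SPLIT takes a nonempty set $J\subseteq B$ and a list $\Gamma$ of tests. It partitions $X$ into regions and, in each region, replaces most of the sites by tests. When $\alpha=2$, all tests have the form $\{f_b-f_{b'}\le t\}$.

**Lemma 3.1.** *There is a constant $K$ such that, in $O^*(|J|+|\Gamma|)$ time,* SPLIT *partitions $X$ into $r^{\alpha+o(1)}$ simple regions. Each region $\sigma$ comes with a set $J_\sigma\subseteq J$, an owner $b_\sigma\in J_\sigma$, and a list $\Gamma_\sigma$ of tests such that:*

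*(S1) $|J_\sigma|\le|J|/r+1$, and $f_b\ge f_{b_\sigma}$ on $\sigma$ for all $b\in J\setminus J_\sigma$;*

*(S2) if $x,x'\in\sigma$ agree on $\Gamma_\sigma$, then they agree on $\Gamma$, and $(f_b-f_{b_\sigma})(x)\sim(f_b-f_{b_\sigma})(x')$ for all $b\in J\setminus J_\sigma$;*

*(S3) $|\Gamma_\sigma|\le|\Gamma|/r+O(L|J|)$ if $\alpha=2$, and $|\Gamma_\sigma|\le|\Gamma|+O(L^2)$ if $\alpha=1$.*

For $\alpha=2$ the procedure is as follows. View each site as the point $(b,y(b))\in\mathbb R^3$, and each test $\{c(\cdot,b)-c(\cdot,b')\le t\}$ as the point $(b,b',t)\in\mathbb R^5$.

1. Compute nets $R\subseteq J$ and $\Gamma_0\subseteq\Gamma$.
2. Overlay the minimization diagram of $\{f_b:b\in R\}$ with the boundaries of the tests in $\Gamma_0$, and take the vertical decomposition. Give each region $\sigma$ an owner $b_\sigma\in R$ with $f_{b_\sigma}=g_R$ on $\sigma$.
3. Let $J_\sigma$ consist of $b_\sigma$ and all $b\in J$ with $f_b<f_{b_\sigma}$ somewhere on $\sigma$.
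4. Let $\Gamma_\sigma$ consist of the tests of $\Gamma$ that cross $\sigma$ and the tests $\{f_b-f_{b_\sigma}\le t\}$ for $b\in J\setminus J_\sigma$ and $t\in T$.

### 3.3 SPLIT Procedure for MTW Costs

For an MTW cost, one small family of tests serves all the discarded sites at once.

A *sector* is given by an owner $b$, an apex $o\in X$ and an elementary arc $w$. It is the image of $[0,1]^2$ under the map $(u,\lambda)\mapsto[w(u),o]_b(\lambda)$. Cut $[0,1]$ into closed intervals at the points $2^{-k}$ and $1-2^{-k}$, $1\le k\le L$. The *boxes* of the sector are the $O(L^2)$ images of products of two such intervals. Sectors and boxes are simple sets.

Put $K_0=3/\beta$. A site $b'$ is *tame* on the sector if $F=f_{b'}-f_b$ satisfies two conditions:

- $0\le F\le K_0F(o)$ on the sector;
- $F\circ w$ is quasi-concave.

**Lemma 3.2.** *For any nonempty $R\subseteq B$, one can partition $X$ in $|R|^{O(1)}$ time into $O(|R|)$ simple regions, each contained in a sector that has its owner in $R$ and on which all sites of $R$ are tame.*

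**Lemma 3.3.** *Let the constant $K$ be large enough. If $b'$ is tame on a sector with owner $b$, then $(f_{b'}-f_b)(x)\sim(f_{b'}-f_b)(x')$ for any two points $x,x'$ of the same box.*

For $\alpha=1$, SPLIT computes a net $R\subseteq J$ and applies Lemma 3.2. Each region $\sigma$ takes the owner of its sector. The set $J_\sigma$ consists of the owner and the sites of $J$ that are not tame on that sector. The list $\Gamma_\sigma$ consists of $\Gamma$ and the boxes of that sector.

### 3.4 PARTITION Procedure

Given $J$, apply SPLIT to $(J,\emptyset)$ and then recursively to each pair $(J_\sigma,\Gamma_\sigma)$, down to depth $k=\lceil\log_r|J|\rceil\le h$. The *domain* of a leaf is the intersection of the $k$ regions on its path. These domains partition $X$.

At each leaf, add the tests $\{f_b-f_{b'}\le t\}$ for all remaining sites $b,b'$ and all $t\in T$. Take the vertical decomposition of the arrangement formed by the leaf's tests and the $k$ regions on its path. Output the pieces that lie in the leaf's domain.

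**Lemma 3.4.** PARTITION *runs in $O^*(|J|^\alpha)$ time, and:*

*(P1) its output is a slack partition for $J$ with $O^*(|J|^\alpha)$ regions;*

*(P2) given $x\in X$, its region and the value $g_J(x)$ can be found in $O^*(1)$ time.*

### 3.5 ROUTE Procedure

ROUTE rounds the masses and edge lengths, computes a minimum-cost flow and its potentials by (T3), and restores the exact marginals. Appendix B gives the details, along with the proofs of all lemmas in this section.

**Lemma 3.5.** *On a slack network with $N$ edges,* ROUTE *computes a compressed plan with $O(N)$ nonzero entries and a certifying vector in $N^{1+o(1)}\log^{O(1)}(N/\delta)$ time.*

## 4 Algorithm Analysis

**Proof of correctness.** When the algorithm stops, Lemma 2.2 gives $\mathcal C(\tau)-\mathcal D(y)\le8\kappa^2\delta=\varepsilon$. By (2), $\mathcal D(y)\le\mathrm{OPT}\le\mathcal C(\tau)$. So both $\tau$ and $y$ are $\varepsilon$-close.

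**Lemma 4.1.** *The algorithm performs $O(\kappa^2\log\frac1\delta)=O^*(1)$ iterations.*

*Proof.* Let $G=\mathrm{OPT}-\mathcal D(y)\geq 0$. Initially $G\le1$. In an iteration that does not stop, $\delta<V/(7\kappa)$. Lemma 2.2 then shows that $G\le\frac87\kappa V$, and that $\mathcal D(y)$ grows by at least
$$\frac{4V}{7\kappa}\ \ge\ \max\Big\{4\delta,\ \frac G{2\kappa^2}\Big\}.$$
So such an iteration starts with $G\ge4\delta$ and multiplies $G$ by at most $1-1/(2\kappa^2)$. ∎

**Efficiency of the algorithm.** The sets $J$ on one level of the tree are disjoint, so $\sum_J|J|^\alpha\le(h+1)n^\alpha$. By Lemma 3.4, all slack partitions together have size and construction time $O^*(n^\alpha)$. Each vertex of the network has at most $r$ outgoing edges, and by (P2) each edge takes $O^*(1)$ time to compute. With Lemma 3.5, an iteration uses $O^*(n^\alpha)$ time and oracle calls. Lemma 4.1 gives the total bound $O^*(n^\alpha\Phi)$.

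For the squared Euclidean cost on a square, charts are affine and bisectors are straight. Sectors are then triangles, and all tests are polygonal. Each region of $\mathcal P_B$ is a trapezoid, a triangle, a segment or a point, so for a continuous $\mu$ two triangle queries give its mass. This proves Theorem 1.1.

## 5 Lower Bound

We now prove Theorem 1.2. Loeper [16] showed that a failure of (1) destroys the convexity in Lemma 2.4(a). We use this to make $m$ small cells interrupt each of $m$ nearly parallel Voronoi edges, and we hide a perturbation of $\mu$ at one of the $m^2$ interruptions. Let $m=\lfloor(n-1)/2\rfloor$ be large.

**Coordinates.** Let (1) fail at $(x_0,b_*)$, and work in the chart of $b_*$. By Lemma 2.3 there are $\xi\perp\eta$ and a small multiple $v_0$ of $\eta$ with $\xi^{\mathsf T}\tilde H(v_0)\xi>0$ at $x_0$. Introduce coordinates $(s,t)$ by $q=q_{b_*}(x_0)+s\xi+t\eta$.

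For small $u$, the implicit function theorem gives a point $b(u)\in Y$ with $\nabla_q\tilde c((u,0),b(u))=v_0$. Since $v_0\perp\xi$, the function $s\mapsto\tilde c((s,0),b(u))$ has a critical point at $s=u$. For small $s$ and $u$, its second derivative lies between two positive constants. After shortening $\xi$ and $\eta$, the chart therefore covers $[-1,2]\times[-1,1]$, and for some constants $0<a\le a'$,
$$a(s-u)^2\le\tilde c((s,0),b(u))-\tilde c((u,0),b(u))\le a'(s-u)^2\qquad(s,u\in[0,1]). \tag{4}$$
With $e=-\eta/\|\eta\|^2$, the definition of the chart also gives
$$\tilde c((s,t),b_*+\theta e)=\theta\,(\mathrm{const}-t)+O(\theta^2). \tag{5}$$

The chart is semi-algebraic. So the part of a query set that it covers has bounded complexity in the coordinates $(s,t)$. The boundary of this part lies in the zero set of a nonzero polynomial of degree at most some constant $D'\geq 1$, depending on $c$ and $D$.

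**Sites.** Put
$$\omega=m^{-7D'-1},\qquad\theta=\omega m^{-3},\qquad u_j=j/m,\qquad t_k=km^{-5}.$$
The sites are $b_j=b(u_j)$ for $0\le j<m$, and $b'_k=b_*+k\theta e$ for $0\le k\le m$. By (5), there are weights $y_0$ of size $O(1)$ for which the weighted costs of these sites, after subtracting $c(\cdot,b_*)$, are respectively
$$F_j=\tilde c(\cdot,b_j)-\tilde c((u_j,0),b_j)-\frac a{32m^2},\qquad G_k=\theta\sum_{l=1}^k(t_l-t)+O(m^2\theta^2).$$

**Distributions.** Let $a_0=\frac18\sqrt{a/a'}$, $I_j=[u_j,u_j+a_0/m]$ and $I'_j=I_j+\frac1{2m}$. Consider the $4m^2$ disjoint rectangles
$$I\times\big(t_k\pm[\omega,2\omega]\big),\qquad I\in\{I_j,I_j'\},\quad 0\le j<m,\quad 1\le k\le m.$$
On them, $|t|=O(m^{-4})$ and $|G_k|=o(m^{-2})$. By (4), $F_j\le-\frac a{64m^2}+O(m^{-4})$ over $I_j$, and $F_j\ge\frac a{32m^2}-O(m^{-4})$ over all the other intervals. Also $m^2\theta^2=\theta\omega/m$.

Each rectangle therefore has a *winner*, a site whose weighted cost is smaller than all others by at least $\theta\omega/2$. Over $I_j$ the winner is $b_j$. Over $I'_j$ it is $b'_k$ just above $t_k$, and $b'_{k-1}$ just below $t_k$. Let $\mu_0$ be uniform on the rectangles in the coordinates $(s,t)$, and let $\nu$ give each site the mass it wins.

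Cut each rectangle into an $m^2\times m^2$ grid of *tiles*, each of mass $\pi_0=1/(4m^6)$. Choose $j$, $k$, $s\in I_j$ and $z\in[\omega,2\omega]$ uniformly at random, and let $s'=s+\frac1{2m}$. Define a signed measure $\zeta$ that equals

- $+\mu_0$ on the two tiles containing $(s',t_k+z)$ and $(s,t_k-z)$,
- $-\mu_0$ on the two tiles containing $(s',t_k-z)$ and $(s,t_k+z)$,

and zero elsewhere. Then $\mu_\pm=\mu_0\pm\zeta$ are probability distributions.

Set $\varepsilon=\pi_0\theta\omega/m$, which is at least $n^{-C}$ for a constant $C$. Call a rule *acceptable* for a source distribution if its cost is at most $\mathrm{OPT}+\varepsilon$ and the masses it delivers are within $\varepsilon$ of $\nu$ in $\ell_1$. Every $\varepsilon$-close plan is acceptable.

**Lemma 5.1.** *No rule is acceptable for both $\mu_0$ and $\mu_+$. No weights are $\varepsilon$-close for both $\mu_+$ and $\mu_-$.*

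**Lemma 5.2.** *Every fixed set $Q$ of complexity at most $D$ has $\Pr[\zeta(Q)\ne0]=O(m^{-2})$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 1.2.* Run the algorithm on $\mu_0$, $\mu_+$ and $\mu_-$ with the same random bits, chosen independently of $\zeta$. Any two given runs both succeed with probability at least $1/3$. By Lemma 5.1, the three outputs are therefore not all equal with probability at least $1/3$.

The runs can differ only if the run on $\mu_0$ queries a set $Q$ with $\zeta(Q)\neq0$. That run does not depend on $\zeta$. If it makes $M$ queries in expectation, then by Lemma 5.2 this event has probability $O(M/m^2)$. Hence $M=\Omega(n^2)$. ∎

Appendix C.3 shows that $\|x-b\|^p$ violates (1) for every $p>0$ with $p\notin\{1,2\}$. Corollary 1.3 follows from the two theorems by enclosing the input in a square of side $2\Delta$ and rescaling.

## 6 Applications to the Discrete Optimal Transport Problem

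As observed in [2], a range-searching structure can serve as the oracle for a large discrete distribution. Agarwal, Matoušek and Sharir [4] store $N$ weighted points in the plane in $O(N)$ space, so that the weight of a simple set can be found in $\sqrt N\log^{O(1)}N$ time. Theorem 1.1 allows $\mu$ to have atoms, so it applies directly.

**Corollary 6.1.** *Let $c$ and $\alpha$ be as in Theorem 1.1. A distribution on $N$ points of $X$ can be stored in $O(N)$ space so that, for any query distribution on $k$ points of $Y$, an $\varepsilon$-close plan can be computed in compressed form in $k^{\alpha+o(1)}\sqrt N\log^{O(1)}\frac N\varepsilon$ time.*

For the squared Euclidean cost, the query time in [2] is $O(k^3(\sqrt N+k\log k)\log\frac\Delta\varepsilon)$.

## 7 Conclusion

High-accuracy semi-discrete OT in the plane takes almost quadratic time for every semi-algebraic cost. Among smooth costs, it takes almost linear time exactly when the MTW condition holds, and the quadratic exponent is optimal otherwise. Two questions remain open. The Euclidean cost $\|x-b\|$ has a degenerate mixed Hessian, so only our almost quadratic upper bound applies to it. What is its optimal exponent? And how does the exponent depend on the cost in higher dimensions?

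## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. *SODA*, 2024.

[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. A combinatorial algorithm for the semi-discrete optimal transport problem. *NeurIPS*, 2024.

[3] P. K. Agarwal et al. Efficient algorithms for robust and partial semi-discrete optimal transport. *NeurIPS*, 2025.

[4] P. K. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 42, 2013.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[7] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21, 1996.

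[8] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 17, 1988.

[9] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146, 1997.

[10] N. Guillen and J. Kitagawa. On the local geometry of maps with $c$-convex potentials. *Calc. Var. Partial Differential Equations*, 52, 2015.

[11] B. Haeupler, Y. Jiang, and T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551, 2025.

[12] B. Haeupler, Y. Jiang, and T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.

[13] D. Halperin and M. Sharir. New bounds for lower envelopes in three dimensions, with applications to visibility in terrains. *Discrete Comput. Geom.*, 12, 1994.

[14] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

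[15] J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 21, 2019.

[16] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Math.*, 202, 2009.

[17] X.-N. Ma, N. S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.*, 177, 2005.

[18] Q. Mérigot and B. Thibert. Optimal transport: discretization and algorithms. *Handbook of Numerical Analysis*, 22, 2021.

[19] V. I. Oliker and L. D. Prussner. On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I. *Numer. Math.*, 54, 1989.

[20] M. Sharir. Almost tight upper bounds for lower envelopes in higher dimensions. *Discrete Comput. Geom.*, 12, 1994.

[21] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

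[22] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

## A Missing Proofs of Section 2

*Proof of Lemma 2.1.* We prove the analogous statement for a node $J$ of height $i$, with factor $K^i$. For a singleton, both numbers equal $\delta$. Otherwise, let $J'$ be the child containing $b$. Let the edge from $(J,\varphi)$ to $(J',\varphi')$ have length $a\geq0$. Then
$$\mathrm{sl}_J(x_\varphi,b)=a+\mathrm{sl}_{J'}(x_\varphi,b),$$
and the path to $b$ from $(J,\varphi)$ is longer by $a$ than the path from $(J',\varphi')$. Since $x_\varphi\in\varphi'$, induction gives a factor $K^{i-1}$ at the point $x_\varphi$. Moving from $x_\varphi$ to $x$ costs one more factor $K$. ∎

*Proof of Lemma 2.2.* By Lemma 2.1, $\mathrm{sl}_B(x,b)\le\kappa(\ell(\varphi,b)+\delta)$ for $x\in\varphi$. Integrating against $\tau$ and using (2) gives the first claim. Lemma 2.1 also gives $\mathrm{sl}_B(x,b)\ge\ell(\varphi,b)/\kappa-\delta$. So by (3),
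$$\mathcal D(y+z/\kappa)-\mathcal D(y)=\int\min_b\Big(\mathrm{sl}_B(x,b)-\frac{z(b)}\kappa\Big)d\mu+\frac1\kappa\sum_b\nu(b)z(b)\ \ge\ \frac{V-2\delta}\kappa-\delta.\quad∎$$

*Proof of Lemma 2.3.* Let $M$ be the Jacobian of $x$ with respect to $q$. At a fixed point $x$, the chain rule gives $\nabla_q\tilde c=M^{\mathsf T}v+\mathrm{const}$. It also shows that $\tilde H$ equals $M^{\mathsf T}HM$ plus an affine function of $v$. The affine term does not affect (1), and the substitution $\xi=M\tilde\xi$, $\tilde\eta=M^{\mathsf T}\eta$ satisfies $\xi\cdot\eta=\tilde\xi\cdot\tilde\eta$. This proves the first claim.

At $b'=b$, the function $\tilde c$ vanishes identically in $q$, and its gradient in $b'$ equals $q$, which is linear. So $\nabla_q\tilde c$, $\nabla_q^2\tilde c$ and the $b'$-derivative of $\nabla_q^2\tilde c$ all vanish there. ∎

*Proof of Lemma 2.4.* Let $S_v(\xi,\eta)$ be the left side of (1) for $\tilde H$. It is quadratic in each of $\xi$ and $\eta$, its coefficients are bounded by compactness, and it is nonpositive when $\xi\perp\eta$. Splitting $\eta$ into components orthogonal and parallel to $\xi$ gives
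$$S_v(\xi,\eta)\le O\big(\|\xi\|\,\|\eta\|\,|\xi\cdot\eta|\big).$$
Take $\xi=q_b(o)-q_b(w)$, and let $v=\nabla_q\tilde c(q,b')$ at a point $q$ of the segment. Then $\psi'=\xi\cdot v$. The domain of $\tilde H$ is an affine image of $\nabla_xc(x,Y)$, so it is convex, and it contains $0$ and $v$. By Lemma 2.3 and Taylor's formula,
$$\psi''=\xi^{\mathsf T}\tilde H(v)\xi=\int_0^1(1-t)\,S_{tv}(\xi,v)\,dt\le C_0|\psi'|$$
for a constant $C_0$. Grönwall's inequality for the positive part of $\psi'$ gives
$$\psi'(\lambda_2)_+\le e^{C_0}\psi'(\lambda_1)_+\qquad(\lambda_1\le\lambda_2).$$
This proves (a).

For (b), let $\lambda>0$. If $\psi'(\lambda)\le0$, then $\psi(\lambda)\ge\psi(1)$ and we are done. Otherwise $\psi'>0$ on $[0,\lambda]$. On $[\lambda,1]$, the derivative is then at most $e^{C_0}$ times its average over $[0,\lambda]$. Hence $\psi(1)-\psi(0)\le e^{C_0}(\psi(\lambda)-\psi(0))/\lambda$. Take $\beta=\min\{\frac12,e^{-C_0}\}$. ∎

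*Proof of Lemma 2.5.* We use the Bautin-ideal argument for analytic families; see [9]. The curves in question have bounded length, and along each of them the speed varies by a bounded factor. So we may parametrize by arclength.

Each curve is a trajectory of a unit vector field that depends analytically on the position and on parameters, all ranging over a compact set. There are three cases.

- For a $b$-segment, normalize $(Dq_b(x))^{-1}e$, where $Dq_b$ is the Jacobian of the chart and $\|e\|=1$.
- For a bisector of $b_1\in Y$ and $b_1+te\in Y$, with $t\ge0$ and $\|e\|=1$, take the vector $(\nabla_xc(x,b_1+te)-\nabla_xc(x,b_1))/t$, rotate it by a right angle and normalize. The vector extends analytically to $t=0$. It is nonzero by injectivity when $t>0$, and by $\det\nabla^2_{xb}c\neq0$ when $t=0$.
- For one of the finitely many arcs of $\partial X$, use arclength as the position.

Let $\partial$ denote differentiation along the field. Let $F=c(\cdot,b')-c(\cdot,b)$, with $b,b'\in Y$ as further parameters. The ring of analytic germs at a point is Noetherian. So near each point of the compact set, for all large $N$, the germ $\partial^{N+1}F$ is a combination of $\partial F,\dots,\partial^NF$ with analytic coefficients. By compactness there are constants $N$ and $C$ such that
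$$|\psi^{(N+1)}|\le C\sum_{k=1}^N|\psi^{(k)}|$$
for all the functions $\psi$ under consideration. The weights only add a constant to $\psi$, so they do not affect this inequality.

Put $M_k=|I|^k\max_I|\psi^{(k)}|$ and $M=M_1+\dots+M_N$. If $|I|\le1$, then $M_{N+1}\le C|I|M$. Taylor's formula and the equivalence of norms on polynomials of degree at most $N$ give $M\le C'(M_0+M_{N+1})$. If also $|I|\le1/(2CC')$, it follows that $M_1\le2C'M_0$. A longer interval splits into boundedly many equal intervals that are this short. ∎

## B Missing Details of Section 3

### B.1 Sectors

*Proof of Lemma 3.2.* The proof has three steps.

**The diagram has linear size.** By Lemma 2.4(a), each cell $\mathrm{Vor}_R(b)$ is convex in the chart of $b$. Discard the cells with empty interior. The remaining cells are closed topological disks, as is $X$. They cover $X$, since their union is closed and dense. Their interiors are disjoint, since bisectors have empty interior.

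Their boundaries therefore form a plane graph with at most $|R|+1$ faces and no vertex of degree one. After vertices of degree two are suppressed, Euler's formula leaves $O(|R|)$ edges. Each edge lies on a bisector or on $\partial X$, and can be cut into $O(1)$ elementary arcs.

**Each site requires at most one more cut.** For each $b'\in R$, including those whose cells were discarded, let $S=\mathrm{sl}_R(\cdot,b')$. If $S$ has a unique minimizer on $X$ and this point lies on an arc, cut the arc there. We claim that afterwards the restriction of $S$ to an arc has no strict local minimum at an interior point of the arc.

Suppose $w_0$ is such a minimum. Let $\mathrm{Vor}_R(b)$ be one of the one or two cells bordering the arc. Near $w_0$, this cell is exactly one side of the arc. On the cell, $S=F:=f_{b'}-f_b$. We have $b\ne b'$, because $S$ is not constant on the arc. So $\nabla F(w_0)$ is nonzero and normal to the arc.

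Suppose this gradient points out of the cell. Then $F$ has nonpositive initial derivative on every $b$-segment from $w_0$ to a point of the cell. Lemma 2.4(a) gives $F\le F(w_0)$ on the whole cell, including the arc, which is a contradiction. So the gradient points into the cell. Every nearby point of the cell is reached from a nearby point of the arc by moving in the direction $\nabla F(w_0)$, and $F$ increases along the way. Thus $w_0$ is a strict local minimum of $S$ on the cell.

This holds for each cell at $w_0$. Hence $w_0$ is an isolated point of
$$\{x\in X:S(x)\le S(w_0)\}=\bigcap_{b\in R}\{f_b-f_{b'}\ge-S(w_0)\}.$$
This set is convex in the chart of $b'$, so it equals $\{w_0\}$. Then $w_0$ is the unique minimizer of $S$, and the arc was cut there. This contradiction proves the claim.

The function $S$ is analytic along each arc, so unless it is constant there, its local minima are strict. Hence $S$ is quasi-concave on each of the $O(|R|)$ arcs.

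**Choosing the apex.** Identify a cell $W=\mathrm{Vor}_R(b)$ with its convex image in the chart of $b$. Choose an interior point $o$ with $o-\frac12(W-o)\subseteq W$. Such a point exists, because the centroid of a planar convex body has this property. Form one sector with owner $b$ and apex $o$ for each arc of $\partial W$.

Let $b'\in R$ and $F=f_{b'}-f_b$. On $W$ we have $F=\mathrm{sl}_R(\cdot,b')\geq0$. For $x\in W$, the point $x'=o-\frac12(x-o)$ lies in $W$, and $o=[x',x]_b(\frac13)$. If $F(x)\ge F(x')$, Lemma 2.4(b) gives $F(o)\ge\frac\beta3F(x)$. Otherwise quasi-concavity gives $F(o)\ge F(x)$. So $0\le F\le K_0F(o)$ on $W$, and $b'$ is tame on every sector.

The regions are the interiors of the sectors, the relatively open arcs and $b$-segments bounding them, and the endpoints of these. Every step is specified by conditions on boundedly many variables and $|R|^{O(1)}$ polynomials, so the construction takes $|R|^{O(1)}$ time. ∎

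*Proof of Lemma 3.3.* Let $F=f_{b'}-f_b$. We first show that, up to constant factors,
$$F\big([w(u),o]_b(\lambda)\big)\asymp F(w(u))+\lambda F(o). \tag{6}$$
Fix $u$, and call the left side $\psi(\lambda)$. Tameness and Lemma 2.5 give $|\psi'|\le C_1K_0F(o)$, which proves the upper bound. If $\psi(1)\ge\psi(0)$, Lemma 2.4(b) and $\beta\le\frac12$ give $\psi(\lambda)\ge\beta(\psi(0)+\lambda\psi(1))$. Otherwise quasi-concavity and tameness give $\psi(\lambda)\ge\psi(1)\ge(\psi(0)+\lambda\psi(1))/(K_0+1)$. This proves (6).

It remains to show that each term on the right of (6), increased by $\gamma$, varies by a constant factor over a box. For the second term, either $\lambda$ varies by a factor of at most $2$, or $\lambda F(o)\le2^{1-L}\le\gamma$.

For the first term, let $\chi=F\circ w\geq0$. On the two end intervals, $\chi$ varies by $O(2^{-L})=O(\gamma)$, since its derivative is bounded. For the other intervals we use a doubling bound. If $I\subseteq I'\subseteq[0,1]$ are intervals with $|I'|\le(1+\frac1{2C_1})|I|$, Lemma 2.5 gives
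$$\max_{I'}\chi\le\max_I\chi+\tfrac12\max_{I'}\chi.$$
Iterating, $\max_{I'}\chi=O(\max_I\chi)$ whenever $I\subseteq I'$ and $|I'|\le2|I|$.

Let $0<u\le\frac12$. By quasi-concavity, $\chi\le\chi(u)$ on all of $[0,u]$ or on all of $[u,2u]$. Hence $\chi=O(\chi(u))$ on $[0,2u]$. So $\chi$ varies by a constant factor on each interval $[2^{-k-1},2^{-k}]$, $k\geq1$. The intervals in $[\frac12,1]$ are symmetric. ∎

### B.2 The SPLIT and PARTITION Procedures

*Proof of Lemma 3.1.* Let $\rho=O(r\log r)$ bound the size of the nets.

Suppose $\alpha=2$. The minimization diagram has size $\rho^{2+o(1)}$ by (T2). The boundaries of $X$ and of the tests in $\Gamma_0$ consist of $O(\rho)$ arcs and points, with $O(\rho^2)$ mutual intersections. Applying (T2) just beside an arc, on each side, shows that the arc meets the diagram $\rho^{1+o(1)}$ times. So the overlay and its vertical decomposition have size $r^{2+o(1)}$. A region of dimension below two can take the owner of an adjacent face, by continuity.

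Fix a region $\sigma$. The condition "$f_b<f_{b_\sigma}$ somewhere on $\sigma$" has bounded complexity in $(b,y(b))$, and no site of $R$ satisfies it. By (T1), at most $|J|/r$ sites do. Likewise no test of $\Gamma_0$ crosses $\sigma$, so at most $|\Gamma|/r$ tests of $\Gamma$ do. This gives (S1) and (S3). For (S2), any two points of $\sigma$ agree on the tests that do not cross it. Moreover, two numbers in $[0,2]$ that satisfy the same inequalities "$\le t$", $t\in T$, are related by $\sim$.

Suppose $\alpha=1$. Lemma 3.2 gives $O(\rho)=r^{1+o(1)}$ regions. Failing to be tame on a given sector is a condition of bounded complexity in $(b,y(b))$, and no site of $R$ satisfies it. So (T1) gives (S1). Two points of $\sigma$ that agree on $\Gamma_\sigma$ lie in a common box, so Lemma 3.3 gives (S2). Property (S3) is immediate.

In both cases, the decomposition takes $r^{O(1)}$ time, and the lists are found by checking every site and test against every region. The complexity of a new test is bounded independently of $\Gamma$, so it does not grow during the recursion. ∎

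*Proof of Lemma 3.4.* At depth $i\le k$, (S1) leaves at most $|J|/r^i+2\le3r^{k-i}$ sites. By (S3) and induction, the number of tests at depth $i$ is $O(iLr^{k-i+1})$ if $\alpha=2$, and $O(iL^2)$ if $\alpha=1$. So a node at depth $i$ takes $O^*(r^{k-i})$ time. A leaf has $O^*(1)$ tests and yields $O^*(1)$ regions.

There are at most $r^{(\alpha+o(1))i}=O^*(r^{\alpha i})$ nodes at depth $i$, and $r^k\le r|J|$. Summing over $i$ gives the bounds on time and size.

Consider a leaf whose path carries the sets $J=J_0\supseteq J_1\supseteq\dots\supseteq J_k$. By (S1), $g_J=g_{J_k}$ on its domain. To locate a point, scan the children at each level and then the regions of the leaf. Since $|J_k|\le3$, this proves (P2).

Now let $x,x'$ lie in one output region of this leaf. They agree on the leaf's tests, and by (S2) they agree on every list along the path. The tests with $t=0$ show that they have a common minimizing site $b^*\in J_k$. For $b\in J_k$, the slack at both points is $f_b-f_{b^*}$, and its two values are related by $\sim$. For $b\in J_{i-1}\setminus J_i$, let $b_\sigma\in J_i$ be the owner at depth $i$. Then
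$$\mathrm{sl}_J(\cdot,b)=(f_b-f_{b_\sigma})+\mathrm{sl}_J(\cdot,b_\sigma).$$
By (S1), (S2) and downward induction on $i$, every slack is a sum of at most $h+1$ terms whose values at $x$ and $x'$ are nonnegative and related by $\sim$. Adding these inequalities and using $(h+1)\gamma=\delta$ gives $\mathrm{sl}_J(x,b)+\delta\le K(\mathrm{sl}_J(x',b)+\delta)$. This proves (P1). ∎

### B.3 The ROUTE Procedure

*Proof of Lemma 3.5.* Let $U$ be an integer that is a sufficiently large constant times $hN/\delta$. Round the source and sink masses to probability vectors $\bar\mu,\bar\nu$ with entries in $\frac1U\mathbb Z$, with $\ell_1$ error $O(N/U)$. Round the edge lengths down to multiples of $\delta/h$. The new path lengths satisfy $\ell-\delta\le\bar\ell\le\ell\le2h$. All rounding can be done by binary search.

By (T3), compute an optimal uncapacitated flow, of cost $\bar V$. (The network is acyclic, so capacities equal to the total supply are no restriction.) Then compute distances in the residual graph from an auxiliary source joined to all vertices. Let $z$ be these distances at the sinks. Complementary slackness gives
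$$\bar V=\sum_\varphi\bar\mu(\varphi)\min_b\big(\bar\ell(\varphi,b)-z(b)\big)+\sum_b\bar\nu(b)z(b).$$
Clipping $z$ into $[-2h,0]$ does not lower the right side, and neither does replacing $\bar\ell$ by $\ell$. Restoring the true masses then changes it by $O(hN/U)$.

Decompose the flow into at most $N$ paths, each with at most $h$ edges. This gives a plan from $\bar\mu$ to $\bar\nu$. Scale down the rows that exceed $\mu(\varphi)$, and then the columns that exceed $\nu(b)$. A mass of $O(N/U)$ remains unmatched. Match it greedily, which adds $O(N)$ entries. The result is a compressed plan of length $V\le\bar V+\delta+O(hN/U)$. By the choice of $U$, inequality (3) holds. ∎

## C Missing Details of Section 5

### C.1 The Perturbation Changes the Answer

*Proof of Lemma 5.1.* Subscripts $0$, $+$ and $-$ on $\mathrm{OPT}$ and $\mathcal D$ indicate the source distribution. Sending every point to its winner is a plan for $\mu_0$ with zero slack, so $\mathrm{OPT}_0=\mathcal D_0(y_0)$. Under $\mu_+$, the site $b'_k$ wins mass $\nu(b'_k)+\pi_0$. Under $\mu_-$, the site $b'_{k-1}$ wins mass $\nu(b'_{k-1})+\pi_0$.

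Suppose a rule is acceptable for $\mu_0$. Its total slack with respect to $y_0$ is at most $(1+\|y_0\|_\infty)\varepsilon=O(\varepsilon)$. So it sends mass $O(\varepsilon/(\theta\omega))=O(\pi_0/m)$ to non-winners. Since $\mu_+\le2\mu_0$, the same bound holds under $\mu_+$. There the rule delivers at least $\nu(b'_k)+\pi_0-O(\pi_0/m)$ to $b'_k$. This exceeds $\nu(b'_k)+\varepsilon$, so the rule is not acceptable for $\mu_+$.

Every plan from $\mu_\pm$ to $\nu$ sends mass at least $\pi_0$ to non-winners. By (2), $\mathrm{OPT}_\pm\ge\mathcal D_\pm(y_0)+\pi_0\theta\omega/2$. Also $\mathcal D_0=\frac12(\mathcal D_++\mathcal D_-)$. If $y$ were $\varepsilon$-close for both distributions, then
$$\mathcal D_0(y)\ge\mathcal D_0(y_0)+\pi_0\theta\omega/2-\varepsilon>\mathrm{OPT}_0,$$
contradicting (2). ∎

### C.2 A Query Rarely Detects the Perturbation

*Proof of Lemma 5.2.* Work in the coordinates $(s,t)$. The boundary of $Q$ consists of $O(1)$ monotone arcs and points. So it meets $O(m^2)$ of the $m^4$ tiles of any rectangle. Given $j$ and $k$, each of the four chosen tiles is uniform in its rectangle. Thus, except with probability $O(m^{-2})$, none of them meets $\partial Q$. In that case
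$$\zeta(Q)=\pi_0\big(\chi_k(s')-\chi_k(s)\big),\qquad\text{where }\chi_k(u)=\mathbf 1_Q(u,t_k+z)-\mathbf 1_Q(u,t_k-z).$$
Fix $z$. It suffices to show that $\Pr[\chi_k(s)\ne\chi_k(s')]=O(m^{-2})$.

Each $\chi_k$ is piecewise constant on $[0,1]$ with $O(1)$ pieces. Call $k$ *heavy* if $\chi_k$ is nonzero throughout some interval of length $m^{-2}$. We claim that at most $D'$ indices are heavy.

Let $P$ be a nonzero polynomial of degree at most $D'$ that vanishes on $\partial Q$, scaled so that $\max_{[0,1]^2}|P|=1$. Its gradient is $O(1)$ on the chart. If $\chi_k(u)\ne0$, then $P$ has a zero on the vertical segment joining the points $(u,t_k\pm z)$, so $|P(u,t_k)|=O(\omega)$. For a heavy $k$, apply Lagrange interpolation at $D'+1$ equally spaced points of the interval. This gives $|P(u,t_k)|=O(\omega m^{2D'})$ for all $u\in[0,1]$. If $D'+1$ indices were heavy, we could interpolate again in $t$, at nodes at least $m^{-5}$ apart, and get
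$$\max_{[0,1]^2}|P|=O(\omega m^{7D'})=O(1/m).$$
For large $m$ this contradicts the scaling of $P$, which proves the claim.

So $k$ is heavy with probability $O(1/m)$. Given a heavy $k$, the event $\chi_k(s)\ne\chi_k(s')$ requires a breakpoint of $\chi_k$ in $[u_j,u_j+\frac1m)$. This has probability $O(1/m)$ over the choice of $j$. Heavy indices therefore contribute $O(m^{-2})$.

Given any other $k$, the set $\{\chi_k\ne0\}$ has length $O(m^{-2})$. Both $s$ and $s'$ have density at most $1/a_0$, so these indices also contribute $O(m^{-2})$. ∎

### C.3 The MTW Condition for Specific Costs

Let $c=\|x-b\|^p/p$ with $p\notin\{0,1\}$, and put $z=x-b\ne0$. Then
$$v=\|z\|^{p-2}z,\qquad H=-\nabla^2_{xb}c=\|z\|^{p-2}\Big(I+(p-2)\frac{zz^{\mathsf T}}{\|z\|^2}\Big),$$
and this matrix is nonsingular. Take $\xi=(1,0)$ and $v=(1,t)$, and let $a=\frac{p-2}{2(p-1)}$. Then
$$\psi(t):=\xi^{\mathsf T}H(v)\xi=(1+t^2)^a+(p-2)(1+t^2)^{a-1},$$
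and differentiating twice gives
$$\psi''(t)=\frac{p-2}{(p-1)^2}\,(1+t^2)^{a-3}\,\big(-t^4+2(p^2-1)t^2-(p-1)^2\big).$$
If $p<2$, then $\psi''(0)=2-p>0$. If $p>2$, the last factor at $t=1$ equals $p^2+2p-4>0$, so $\psi''(1)>0$. Hence $\|x-b\|^p$ violates (1) for every $p>0$ with $p\notin\{1,2\}$. By homogeneity and translation invariance, it does so in the interior of any square.

We also check the examples of Section 1. For $p=2$, the matrix $H$ is constant. For $p=-1$, the formula gives $\psi''>0$ everywhere for the cost $-\|x-b\|^{-1}$. By rotation, scaling and continuity, the cost $\|x-b\|^{-1}$ therefore satisfies (1). For $\sqrt{1+\|x-b\|^2}$ and a unit vector $\xi$,
$$\xi^{\mathsf T}H(v)\xi=\big(1-(\xi\cdot v)^2\big)\sqrt{1-\|v\|^2},$$
which is concave along lines orthogonal to $\xi$. Finally, a local diffeomorphism maps sufficiently small disks injectively onto convex sets, uniformly over a compact family of such maps. So the last two costs are smooth on the stated domains.
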